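# Adaptive finite element discretizations of boundary control problems with arbitrarily small control cost and no assumptions on the optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** — We analyze linear finite elements, with variational discretization of the control, for linear-quadratic Neumann boundary control problems on polygons. The control cost $\alpha\in[0,1]$ may be arbitrarily small, and nothing is assumed about the structure of the optimal control. State residuals are multiplied, and co-state residuals divided, by $\alpha^{1/3}$ plus the distance to the control boundary, or by the local mesh size where that is larger. Together with finitely many corner terms, this gives an estimator for correspondingly weighted errors in the state, co-state, control, and co-control. Up to a data term and oscillations, it is reliable and efficient on every shape-regular mesh, with constants independent of $\alpha$. For $\alpha>0$, the adaptive method with a sufficiently small bulk parameter converges linearly and at optimal rates, uniformly in $\alpha$, when started from a graded mesh with $O(\alpha^{-\beta/3})$ triangles. Here $\beta\in[1,3/2)$ depends on the corners. For bounded control sets, a tolerance-dependent regularization extends this to $\alpha=0$. On the unit square with bounded data, the best worst-case suboptimality of the discrete control on a data-independent mesh with $N$ triangles is $\min(\alpha^{-1/3}N^{-2},N^{-3/2})$, up to logarithms. Quasi-uniform meshes cannot do better than $\min(\alpha^{-1}N^{-2},N^{-1})$.

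**Keywords:** *a posteriori* error analysis, boundary control problems, control constraints, vanishing control cost, weighted norms, optimal convergence rates

## 1. INTRODUCTION

Residual-type estimators for constrained boundary control problems go back to Liu and Yan [19] and to Hoppe, Iliash, Iyyunni, and Sweilam [16]. The latter proved reliability and efficiency for the errors in the state, co-state, control, and co-control. A general framework is given in [18], and optimal rates on sufficiently fine initial meshes are established in [12] for distributed control. The constants in these results depend on the control cost $\alpha$. Yet small costs are the relevant ones: the experiments in [16] use $\alpha=10^{-3}$ and $\alpha=10^{-5}$.

The closest work on this dependence is that of Gaspoz, Kreuzer, Veeser, and Wollner. Their quasi-best approximation constant is of order $\alpha^{-1/2}$ [10]. The gap between their upper and lower *a posteriori* bounds grows as $\alpha\to0$ unless it is countered by refinement [11]. Control error estimates for the bang-bang limit of distributed problems [4,8,25] rest on a measure condition for the co-state, which excludes singular arcs. For unconstrained control in the whole domain, robust norms are obtained by scaling with powers of $\alpha$ [22].

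We develop a theory for boundary control which is uniform in $\alpha$ and needs no bang-bang, measure, or strict complementarity condition. It uses the fact that the difference of two states solves a homogeneous equation. By a Caccioppoli inequality, the objective functional therefore controls the gradient of this difference with the weight $\alpha^{1/3}+\operatorname{dist}(\cdot,\Gamma_1)$, where $\Gamma_1$ is the control boundary. Distance weights and boundary concentrated meshes are known from the *a priori* analysis at fixed $\alpha$ (cf., e.g., [1,20]). As in [16], our two-sided bounds concern the total error, not each component separately. Unlike [16], we use the variational discretization of the control [15].

Sections 2–4 introduce the problem, the weighted norms, the discretization, and the estimator. Sections 5 and 6 establish reliability and efficiency on arbitrary shape-regular meshes, up to a data term and oscillations. Section 7 proves uniform linear convergence and optimal rates from an initial mesh that resolves the length $\alpha^{1/3}$ along $\Gamma_1$, and treats $\alpha=0$ for bounded control sets. Section 8 concerns the geometry of the examples in [16], with bounded data. There the adaptive method has the rate $N^{-1/2}$, up to logarithms, for all $\alpha$. We also prove upper and lower worst-case bounds for the suboptimality of the discrete control which match up to logarithms.

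## 2. THE BOUNDARY CONTROL PROBLEM

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon. Its boundary is the disjoint union of $\Gamma_1$ and $\Gamma_2$, each consisting of finitely many segments, with $|\Gamma_1|>0$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, indicate other sets by a subscript, and denote the $H^s(\Omega)$-norm by $\|\cdot\|_s$. We consider the problem

$$\text{minimize } J(u):=\tfrac12\|y(u)-y^d\|^2+\tfrac\alpha2\|u-u^d\|^2_{\Gamma_1}\quad\text{over } u\in K,\tag{2.1}$$

where $y=y(u)$ solves

$$-\Delta y+cy=f\ \text{ in }\Omega,\qquad \partial_\nu y=u\ \text{ on }\Gamma_1,\qquad y=0\ \text{ on }\Gamma_2 .$$

Here $c>0$ is a constant, $0\le\alpha\le1$, $f,y^d\in L^2(\Omega)$, and $u^d\in L^2(\Gamma_1)$. The set $K\subset L^2(\Gamma_1)$ is nonempty, closed, and convex, and it is bounded if $\alpha=0$. The main example is

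$$K=\{v\in L^2(\Gamma_1)\mid \psi^{(1)}\le v\le\psi^{(2)}\},\qquad \psi^{(1)},\psi^{(2)}\in L^\infty(\Gamma_1).\tag{2.2}$$

Let $V:=\{v\in H^1(\Omega)\mid v|_{\Gamma_2}=0\}$ and $a(y,v):=(\nabla y,\nabla v)+c(y,v)$, with associated operator $A:V\to V^*$. Define $S:L^2(\Gamma_1)\to V$ by $a(Sw,v)=(w,v)_{\Gamma_1}$, so that $y(u)=A^{-1}f+Su$. Since $S$ is injective, (2.1) has a unique solution. The quadruple $z=(y,p,u,\sigma)$ of state, co-state, control, and co-control is characterized by $u\in K$ and

$$y=y(u),\quad p=A^{-1}(y^d-y),\quad \sigma=p-\alpha(u-u^d),\quad (\sigma,v-u)_{\Gamma_1}\le0\ \ (v\in K).\tag{2.3}$$

Throughout, $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $\Omega$, $\Gamma_1$, $c$, the shape regularity of the meshes, and the constant $L$ below. In particular, **$C$ never depends on $\alpha$, $K$, $f$, $y^d$, or $u^d$.**

We use the following regularity result [13, Theorem 2.4.3]. There are explicit singular functions $s_1,\dots,s_m\in V$, $m\ge0$, with $As_i\in L^2(\Omega)$, such that for every $g\in L^2(\Omega)$

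$$A^{-1}g=q_0+\sum_{i=1}^m c_is_i,\qquad \|q_0\|_2+\sum_{i=1}^m|c_i|\lesssim\|g\|.\tag{2.4}$$

Each $s_i$ belongs to a corner, or to a point where the boundary condition changes, denoted by $x^{(i)}$. It is the product of $|x-x^{(i)}|^{\lambda_i}$, a smooth function of the angle, and a radial cut-off, with $1/4<\lambda_i<1$.

A *weight* is a positive Lipschitz function $\rho$ on $\overline\Omega$ with $|\nabla\rho|\le L$ and $\alpha^{1/3}\le\rho\le L$. Given a weight, we define the Hilbert norms

$$\|v\|_Y^2:=\|v\|^2+\|\rho\nabla v\|^2,\qquad \|q\|_P:=\sup_{v\in V}\frac{a(q,v)}{\|v\|_Y},\qquad \|w\|_U^2:=\|Sw\|^2+\|\rho^{3/2}w\|^2_{\Gamma_1}.$$

Dual norms are marked by an asterisk, and

$$|||z|||:=\|y\|_Y+\|p\|_P+\|u\|_U+\|\sigma\|_{U^*}.$$

The definitions give

$$\|q\|_1\lesssim\|q\|_P\lesssim\|\rho^{-1}\nabla q\|+\|q\|,\qquad \|A^{-1}g\|_P\le\|g\|,\qquad \|\alpha w\|_{U^*}\le\sqrt\alpha\,\|w\|_{\Gamma_1}\le\|w\|_U.\tag{2.5}$$

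Since also $\|w\|_U\lesssim\|w\|_{\Gamma_1}$, the norm $|||z|||$ dominates $\|y\|+\|p\|_1+\sqrt\alpha\|u\|_{\Gamma_1}+\|\sigma\|_{\Gamma_1}$ uniformly in $\alpha$. For $\alpha=1$ it is equivalent to the norm used in [16].

**Lemma 2.1.** *For $v,q\in V$ and $w\in L^2(\Gamma_1)$ there holds*

$$\|v\|_Y^2\lesssim\|v\|^2+|a(v,\rho^2v)|,\qquad \|\rho^{-1}\nabla(\rho^2v)\|\lesssim\|v\|_Y,\tag{2.6}$$

$$\|Sw\|_Y\lesssim\|w\|_U,\qquad \|q\|_{U^*}\lesssim\|q\|_P.\tag{2.7}$$

**Proof.** The product rule gives the second inequality in (2.6), and also $a(v,\rho^2v)\ge\frac12\|\rho\nabla v\|^2-2L^2\|v\|^2$, which implies the first. The trace inequality in $W^{1,1}(\Omega)$, applied to $\rho v^2$, yields $\|\rho^{1/2}v\|_{\Gamma_1}\lesssim\|v\|_Y$. Hence, for $v=Sw$,

$$|a(v,\rho^2v)|=|(\rho^{3/2}w,\rho^{1/2}v)_{\Gamma_1}|\lesssim\|w\|_U\|v\|_Y,$$

and (2.6) shows $\|Sw\|_Y\lesssim\|w\|_U$. The last assertion follows from $(q,w)_{\Gamma_1}=a(q,Sw)$. □

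## 3. FINITE ELEMENT APPROXIMATION

Let $\mathscr T_h$ be a conforming, shape-regular triangulation that respects $\Gamma_1$ and $\Gamma_2$, and set $h_T:=|T|^{1/2}$. Let $V_h\subset V$ be the space of continuous, piecewise linear functions, $I_h$ the nodal interpolation, and $R_h:V\to V_h$ the $a$-orthogonal projection.

The discrete problem is (2.1) with $y(u)$ replaced by $R_hy(u)$. Its solutions $z_h=(y_h,p_h,u_h,\sigma_h)$, $u_h\in K$, satisfy

$$y_h=R_hy(u_h),\qquad p_h=R_hA^{-1}(y^d-y_h),\qquad \sigma_h=p_h-\alpha(u_h-u^d),\tag{3.1a}$$

$$(\sigma_h,v-u_h)_{\Gamma_1}\le0,\qquad v\in K.\tag{3.1b}$$

The solution is unique for $\alpha>0$. For $\alpha=0$ any solution may be taken.

A weight is *admissible* for $\mathscr T_h$ if $h_T\le L\rho$ on each $T$. It is then comparable to $\rho_T:=\min_T\rho$ on the union $\omega_T$ of all triangles touching $T$. Our principal weight is

$$\rho_\ell:=\ell+d,\qquad d:=\operatorname{dist}(\cdot,\Gamma_1),$$

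usually with $\ell=\alpha^{1/3}$. To treat an arbitrary mesh, let $\tilde h$ be the continuous, piecewise linear function whose value at a vertex is the smallest adjacent $h_T$. Then

$$\rho:=\max(\alpha^{1/3}+d,\ \tilde h)\tag{3.2}$$

is admissible, with $L$ depending only on $\Omega$ and the shape regularity. In Sections 4–6, $\rho$ is any admissible weight.

## 4. THE WEIGHTED RESIDUAL TYPE ERROR ESTIMATOR

Let $e_h:=y(u_h)-y_h$. The residuals

$$r_y:=Ae_h,\qquad r_p:=y^d-y_h-Ap_h$$

vanish on $V_h$. Both are of the form

$$\langle r,v\rangle=(F,v)+\sum_{E\not\subset\overline\Gamma_2}(G,v)_E,\tag{4.1}$$

where the sum runs over edges. The element residuals are $F_y=f-cy_h$ and $F_p=y^d-y_h-cp_h$. On interior edges, $G_y$ and $G_p$ are the negative jumps of the normal derivatives of $y_h$ and $p_h$. On $\Gamma_1$, we have $G_y=u_h-\partial_\nu y_h$ and $G_p=-\partial_\nu p_h$. With

$$\vartheta_{\pm,T}(F,G)^2:=h_T^2\|\rho^{\pm1}F\|_T^2+h_T\|\rho^{\pm1}G\|^2_{\partial T\setminus\Gamma_2},$$

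the local indicators are

$$\eta_{y,T}:=\vartheta_{+,T}(F_y,G_y),\qquad \eta_{p,T}:=\vartheta_{-,T}(F_p,G_p),\qquad \eta_T^2:=\eta_{y,T}^2+\eta_{p,T}^2.\tag{4.2}$$

For $\mathscr M\subset\mathscr T_h$ we put $\eta(\mathscr M)^2:=\sum_{T\in\mathscr M}\eta_T^2$ and $\eta:=\eta(\mathscr T_h)$, and likewise for $\eta_y$, $\eta_p$, $\vartheta_\pm$. The corners contribute the computable term

$$\eta_s:=\sum_{i=1}^m|\langle r_y,s_i\rangle|.$$

The upper bound involves the data term

$$\mu_h:=\sup_{v,v'\in K}\|(\rho^3-\alpha)^{1/2}(v-v')\|_{\Gamma_1}\in[0,\infty].$$

For the weight (3.2) it vanishes, whatever $K$ is, as soon as $h_T\le\alpha^{1/3}$ along $\Gamma_1$. For (3.2) and the constraints (2.2) we have, on every mesh,

$$\mu_h^2\le\sum_T(h_T^3-\alpha)_+\,\|\psi^{(2)}-\psi^{(1)}\|^2_{\partial T\cap\Gamma_1}.$$

The lower bound involves the oscillations of $f$, $y^d$, and a control $v$:

$$osc_h(v)^2:=\sum_T\Big(h_T^2\min_{t\in\mathbb R}\|\rho(f-t)\|_T^2+h_T^2\min_{t\in\mathbb R}\|\rho^{-1}(y^d-t)\|_T^2+h_T\!\!\sum_{E\subset\partial T\cap\overline\Gamma_1}\!\!\min_{t\in\mathbb R}\|\rho(v-t)\|_E^2\Big).$$

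For a fixed weight, $osc_h(v)$ does not increase under refinement. Admissibility implies

$$|osc_h(v)-osc_h(v')|\lesssim\|v-v'\|_U.\tag{4.3}$$

## 5. RELIABILITY OF THE ERROR ESTIMATOR

We first estimate the two residuals and then turn to the coupling.

**Lemma 5.1.** *For $v\in V$ there holds*

$$|\langle r_y,v\rangle|\lesssim\eta_y\|\rho^{-1}\nabla v\|,\qquad |\langle r_p,v\rangle|\lesssim\eta_p\|\rho\nabla v\|.\tag{5.1}$$

*If $v$ is a finite element function on a refinement $\mathscr T_*$ of $\mathscr T_h$, only the indicators of $\mathscr T_h\setminus\mathscr T_*$ are needed in (5.1). Moreover,*

$$\|r_p\|_{Y^*}\lesssim\eta_p,\qquad \|e_h\|_Y\lesssim\eta_y+\eta_s.\tag{5.2}$$

**Proof.** For any $v_h\in V_h$, (4.1) and the scaled trace inequality give

$$|\langle r_y,v\rangle|\lesssim\sum_T\eta_{y,T}\,\rho_T^{-1}\big(h_T^{-1}\|v-v_h\|_T+\|\nabla(v-v_h)\|_T\big).\tag{5.3}$$

The same holds for $r_p$ with the factors $\eta_{p,T}\rho_T$. The Scott–Zhang interpolant $v_h$ yields (5.1) and the bound for $r_p$. If $v$ is piecewise linear on $\mathscr T_*$, this interpolant can be chosen to coincide with $v$ on all unrefined triangles (cf. [3]).

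Next, decompose $A^{-1}e_h=q_0+\sum c_is_i$ as in (2.4). Since $h_T\lesssim\rho_T$, (5.3) with $v_h=I_hq_0$ gives $|\langle r_y,q_0\rangle|\lesssim\eta_y\|q_0\|_2$. Therefore

$$\|e_h\|^2=\langle r_y,A^{-1}e_h\rangle\lesssim(\eta_y+\eta_s)\|e_h\|.$$

By (5.1) and (2.6), we also have $|a(e_h,\rho^2e_h)|\lesssim\eta_y\|e_h\|_Y$. Inserting both bounds into (2.6) completes the proof. □

**Lemma 5.2.** *With $w:=u-u_h$ there holds*

$$J(u_h)-J(u)+\tfrac12\|w\|_U^2\le\langle r_p,Sw\rangle-(e_h,Sw)+\tfrac12\mu_h^2.\tag{5.4}$$

**Proof.** By (3.1b), $\alpha(u_h-u^d,w)_{\Gamma_1}\ge(p_h,w)_{\Gamma_1}=a(p_h,Sw)$. Hence

$$J'(u_h)w=(y_h+e_h-y^d,Sw)+\alpha(u_h-u^d,w)_{\Gamma_1}\ge(e_h,Sw)-\langle r_p,Sw\rangle.$$

We insert this into the expansion

$$J(u)=J(u_h)+J'(u_h)w+\tfrac12\big(\|Sw\|^2+\alpha\|w\|_{\Gamma_1}^2\big)$$

and observe that the last bracket is at least $\|w\|_U^2-\mu_h^2$. □

**Theorem 5.1.** *For all $\alpha\in[0,1]$, every shape-regular triangulation, and every admissible weight,*

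$$|||z-z_h|||+\big(J(u_h)-J(u)\big)^{1/2}\lesssim\eta+\eta_s+\mu_h.\tag{5.5}$$

**Proof.** By (5.2) and (2.7), the right-hand side of (5.4) is at most $C(\eta+\eta_s)\|w\|_U+\mu_h^2/2$. Young's inequality bounds $\|w\|_U$ and $J(u_h)-J(u)\ge0$ as claimed. The other errors are

$$y-y_h=Sw+e_h,\qquad A(p-p_h)=r_p-(y-y_h),\qquad \sigma-\sigma_h=p-p_h-\alpha w.\tag{5.6}$$

They are estimated in this order by (2.5), (2.7), and (5.2). □

**Remark 5.1.** Suppose that $u_h\in K$ is arbitrary, for instance a feasible piecewise constant control, and that only (3.1a) holds. Then (5.4) acquires the term $(\sigma_h,w)_{\Gamma_1}$. Thus (5.5) remains valid after adding $\gamma_h$ to its right-hand side, where

$$\gamma_h^2:=\sup_{v\in K}\big[(\sigma_h,v-u_h)_{\Gamma_1}-\tfrac18\|\rho^{3/2}(v-u_h)\|_{\Gamma_1}^2\big].$$

For (2.2) the supremum is computed pointwise. We make no efficiency claim for $\gamma_h$.

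## 6. EFFICIENCY OF THE ERROR ESTIMATOR

The following lemma does not require Galerkin orthogonality, which will be useful in Section 7.

**Lemma 6.1.** *Let $r$ be of the form (4.1) with square integrable $F$ and $G$. Let $\bar F$ be elementwise affine and $\bar G$ edgewise constant. Then*

$$\vartheta_+(F,G)\lesssim\|A^{-1}r\|_Y+\vartheta_+(F-\bar F,G-\bar G),$$

$$\vartheta_-(F,G)\lesssim\|r\|_{Y^*}+\vartheta_-(F-\bar F,G-\bar G).$$

**Proof.** Element and edge bubble functions [24] provide $v_T\in V$, supported in $\omega_T$, with $\|\nabla v_T\|+h_T^{-1}\|v_T\|\le1$ and

$$h_T\|F\|_T+h_T^{1/2}\|G\|_{\partial T\setminus\Gamma_2}\lesssim|\langle r,v_T\rangle|+h_T\|F-\bar F\|_{\omega_T}+h_T^{1/2}\|G-\bar G\|_{\partial T\setminus\Gamma_2}.$$

After multiplication by $\rho_T^{\pm1}$, it remains to bound $X_\pm^2:=\sum_T\rho_T^{\pm2}\langle r,v_T\rangle^2$.

With $e:=A^{-1}r$ we have $\rho_T|\langle r,v_T\rangle|\lesssim\|\rho\nabla e\|_{\omega_T}+\|e\|_{\omega_T}$. Hence $X_+\lesssim\|e\|_Y$.

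For $X_-$, set $v:=\sum_T\rho_T^{-2}\langle r,v_T\rangle v_T$. Since $\|v_T\|_Y\lesssim\rho_T$ and the patches have finite overlap, $\|v\|_Y\lesssim X_-$. Thus $X_-^2=\langle r,v\rangle\lesssim\|r\|_{Y^*}X_-$. □

**Theorem 6.1.** *For all $\alpha\in[0,1]$, every shape-regular triangulation, and every admissible weight,*

$$\eta+\eta_s\lesssim|||z-z_h|||+\min\big(osc_h(u_h),osc_h(u)\big).$$

**Proof.** From (5.6) and (2.7) we get $\|e_h\|_Y+\|r_p\|_{Y^*}\lesssim|||z-z_h|||$. We apply Lemma 6.1 to $r_y$ and $r_p$, forming $\bar F,\bar G$ by replacing $f,y^d,u_h$ with the minimizing constants in $osc_h(u_h)$. This bounds $\eta$. Further, $\langle r_y,s_i\rangle=(e_h,As_i)$ shows

$$\eta_s\lesssim\|e_h\|.\tag{6.1}$$

Finally, (4.3) allows us to replace $osc_h(u_h)$ by $osc_h(u)$. □

## 7. CONVERGENCE AND OPTIMALITY UNDER THE BULK CRITERION

Let $\mathbb T$ be the family of conforming newest vertex bisection refinements of a fixed, compatibly labelled coarse mesh $\mathscr T_c$. Constants may now depend on $\mathscr T_c$. We use two known facts [2,3,23]:

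- *Closure estimate.* After any sequence of refinement steps starting from $\mathscr T_c$, the number of new triangles is bounded by a constant times the total number of marked triangles.
- *Overlay estimate.* Any $\mathscr T,\mathscr T'\in\mathbb T$ have a common refinement in $\mathbb T$ with at most $\#\mathscr T+\#\mathscr T'-\#\mathscr T_c$ triangles.

From now on the weight is $\rho=\rho_\ell$ with $0<\ell\le1$ and $\ell^3\ge\alpha$. It does not depend on the mesh, and no constant depends on $\ell$. In the spirit of Schatz [21], we set

$$\delta_h:=\sup_{\|g\|=1}\ \inf_{q_h\in V_h}\|A^{-1}g-q_h\|_P.$$

If $R_he=0$, then $\|e\|^2=a(e,A^{-1}e-q_h)$ for all $q_h\in V_h$, so that

$$\|e\|\le\delta_h\|e\|_Y.\tag{7.1}$$

We call $\mathscr T_h$ *resolving* if $h_T\le\rho$ on every $T$ and $\delta_h\le\delta_0$, with $\delta_0$ from the next lemma. Refinements of a resolving mesh are resolving. Objects belonging to a refinement $\mathscr T_*$ carry the index $*$.

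**Lemma 7.1.** *There exists $\delta_0>0$, independent of $\ell$ and $\alpha$, such that on resolving meshes*

$$\|R_hv\|_Y\lesssim\|v\|_Y,\qquad \|R_hq\|_P\lesssim\|q\|_P,\qquad v,q\in V,\tag{7.2}$$

$$\|w\|_U^2\lesssim\|R_hSw\|^2+\ell^3\|w\|^2_{\Gamma_1},\qquad w\in L^2(\Gamma_1).\tag{7.3}$$

*Moreover, if $W=V$ or $W=V_*$, and $b\in W$ satisfies $R_hb=0$, then*

$$\|b\|_Y\lesssim\sup\{a(b,v)\mid v\in W,\ \|\rho^{-1}\nabla v\|\le1\}.\tag{7.4}$$

**Proof.** For $v_h\in V_h$ put $v_h^\rho:=I_h(\rho^2v_h)\in V_h$. On $T$, the difference $\rho^2v_h-v_h^\rho$ is the interpolation error of $(\rho^2-\rho_T^2)v_h$. We have $|\rho^2-\rho_T^2|\lesssim\rho_Th_T$ and $|\nabla\rho^2|\lesssim\rho_T$ there, so inverse estimates give

$$h_T^{-1}\|\rho^2v_h-v_h^\rho\|_T+\|\nabla(\rho^2v_h-v_h^\rho)\|_T\lesssim\rho_T\|v_h\|_T.$$

In particular, $|a(v_h,\rho^2v_h-v_h^\rho)|\lesssim\|v_h\|_Y\|v_h\|$. With (2.6) and Young's inequality we obtain

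$$\|v_h\|_Y^2\lesssim\|v_h\|^2+|a(v_h,v_h^\rho)|,\qquad \|\rho^{-1}\nabla v_h^\rho\|+\|v_h^\rho\|\lesssim\|v_h\|_Y.\tag{7.5}$$

For $v_h=R_hv$ we have $a(v_h,v_h^\rho)=a(v,v_h^\rho)$. Thus (7.5) and (7.1) imply

$$\|R_hv\|_Y\lesssim\|v\|_Y+\|R_hv\|\le2\|v\|_Y+\delta_h\big(\|v\|_Y+\|R_hv\|_Y\big).$$

For small $\delta_0$ the last term is absorbed. This proves the first part of (7.2), and the second follows from $a(R_hq,v)=a(q,R_hv)$.

By (7.1), (7.2), and (2.7), $\|Sw\|\le\|R_hSw\|+C\delta_h\|w\|_U$, which gives (7.3) after decreasing $\delta_0$. For (7.4), apply (2.6), or (7.5) on $\mathscr T_*$, to $b$ and absorb $\|b\|^2\le\delta_0^2\|b\|_Y^2$, decreasing $\delta_0$ once more. □

By (6.1), (7.4), and (5.1), resolving meshes satisfy

$$\eta_s\lesssim\|e_h\|_Y\lesssim\eta_y,\tag{7.6}$$

so the corner term can be dropped.

To construct such meshes, let $H\ge0$ be continuous on $\overline\Omega$ with $H^{-2}$ integrable. Starting from $\mathscr T_c$, repeatedly mark and bisect all $T$ with $h_T>\max_TH$. For almost every $x$, the marked triangles containing $x$ are nested, their areas at least halve, and each has $|T|^{-1}<H(x)^{-2}$. The total number of marked triangles is therefore

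$$\int_\Omega\ \sum_{T\ni x\text{ marked}}|T|^{-1}\,dx\le2\int_\Omega H^{-2}\,dx.\tag{7.7}$$

So the process stops with a mesh $\mathscr T(H)$ on which $h_T\le\max_TH$.

Fix $\gamma\in[0,3/4)\setminus\{1/2\}$ with $\gamma+\lambda_i>1$ for all $i$, and put

$$\beta:=\max(1,2\gamma)\in[1,3/2).$$

One can take $\beta=1$ if all $\lambda_i>1/2$. This holds whenever $\Gamma_1$ and $\Gamma_2$ meet only at angles smaller than $\pi$.

**Lemma 7.2.** *Let $r(x):=\min(1,|x-x^{(1)}|,\dots,|x-x^{(m)}|)$. There is $\kappa>0$, independent of $\ell$, such that $\mathscr T(\kappa\rho r^\gamma)$ is resolving. Its construction marks $\lesssim\ell^{-\beta}$ triangles.*

**Proof.** From $h_T\le\kappa(\rho_T+Ch_T)$ we get $h_T\le2\kappa\rho_T\le\rho_T$ for small $\kappa$. By (2.5),

$$\|q-I_hq\|_P^2\lesssim\sum_T\rho_T^{-2}\|q-I_hq\|^2_{H^1(T)}.$$

We apply this to the terms in (2.4). For $q=q_0$ the sum is $\lesssim\kappa^2\|q_0\|_2^2$. For $q=s_i$, the triangles not containing $x^{(i)}$ contribute

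$$\lesssim\kappa^2\int_\Omega|x-x^{(i)}|^{2\gamma+2\lambda_i-4}\,dx\lesssim\kappa^2.$$

The boundedly many remaining triangles satisfy $h_T^{1-\gamma}\lesssim\kappa\rho_T$ and contribute $\lesssim\rho_T^{-2}h_T^{2\lambda_i}\lesssim\kappa^2$. Hence $\delta_h\lesssim\kappa$, and we fix $\kappa$ accordingly.

In (7.7), bound $\rho^{-2}$ by a finite sum of terms $(\ell+|t|)^{-2}$, where $t$ is the coordinate normal to a segment of $\Gamma_1$. The integral of $r^{-2\gamma}$ along a parallel to this segment is bounded if $\gamma<1/2$. If $\gamma>1/2$, it is $\lesssim1+\sum_i|t-t_i|^{1-2\gamma}$, where $t_i$ is the coordinate of $x^{(i)}$. Integration in $t$ gives $O(\ell^{-1})$ and $O(\ell^{-2\gamma})$, respectively. □

In the next two lemmas and in Theorem 7.1 we assume $\alpha=\ell^3>0$, so that $\mu_h=0$.

**Lemma 7.3.** *Let $\mathscr T_h$ be resolving and $\mathscr T_*$ a refinement. Put $b:=(R_*-R_h)y(u_h)$ and $q:=(R_*-R_h)A^{-1}(y^d-y_h)$. Then*

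$$|||z-z_h|||\lesssim\inf_{v_h,q_h\in V_h}\big(\|y-v_h\|_Y+\|p-q_h\|_P\big),\tag{7.8}$$

$$|||z_*-z_h|||\lesssim\|b\|_Y+\|q\|_P\lesssim\eta(\mathscr T_h\setminus\mathscr T_*).\tag{7.9}$$

*If $\tilde\eta_*$ denotes the estimator on $\mathscr T_*$ evaluated at $z_h$, then*

$$|\eta_*(\mathscr M)-\tilde\eta_*(\mathscr M)|\lesssim|||z_*-z_h|||,\qquad \mathscr M\subset\mathscr T_*.\tag{7.10}$$

**Proof.** Let $w:=u_*-u_h$. By (3.1a),

$$y_*-y_h=b+R_*Sw,\qquad p_*-p_h=q-R_*A^{-1}(y_*-y_h).\tag{7.11}$$

Adding the two variational inequalities gives

$$\alpha\|w\|_{\Gamma_1}^2\le(p_*-p_h,w)_{\Gamma_1}=a(q,Sw)-(y_*-y_h,R_*Sw).\tag{7.12}$$

Together with (7.3), (7.2), and (2.7), this yields

$$\|w\|_U^2\lesssim\|R_*Sw\|^2+\alpha\|w\|^2_{\Gamma_1}\le a(q,Sw)-(b,R_*Sw)\lesssim\big(\|q\|_P+\|b\|\big)\|w\|_U.$$

The first inequality in (7.9) now follows from (7.11) and $\sigma_*-\sigma_h=p_*-p_h-\alpha w$.

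The error $z-z_h$ satisfies the same relations with $R_h$, $y-R_hy$, $p-R_hp$ in place of $R_*$, $b$, $q$. In view of (7.2), this proves (7.8).

Next, $R_hb=0$ and $a(b,v)=\langle r_y,v\rangle$ for $v\in V_*$, while $a(q,v)=\langle r_p,R_*v\rangle$ for $v\in V$. The localized form of (5.1), combined with (7.4) and (7.2), gives the second inequality in (7.9).

For (7.10), apply the triangle inequality and Lemma 6.1 on $\mathscr T_*$ to the differences of the residuals. These are $A(Sw-y_*+y_h)$ and $-(y_*-y_h)-A(p_*-p_h)$. Their densities are of the form $\bar F,\bar G$, except for the term $w$ on $\Gamma_1$, for which $\vartheta_+(0,w)\lesssim\|w\|_U$. □

Bisection halves areas, and $y_h,p_h$ have no jumps across new edges. Hence

$$\tilde\eta_*^2\le\eta^2-(1-2^{-1/2})\,\eta(\mathscr T_h\setminus\mathscr T_*)^2.\tag{7.13}$$

With (7.9) and (7.10), this implies the quasi-monotonicity $\eta_*\lesssim\eta$.

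There is no Pythagoras identity in our norms. We replace it by a relaxed quasi-orthogonality in the sense of Feischl [6]. Geometric proofs of such estimates for linear and for monotone equations are given in [7,9]. Our system is monotone only with respect to a part of the norm, and we argue directly. The first step below is a quantitative Hilbert space version of a property of super-reflexive spaces due to James [17].

**Lemma 7.4.** *Let $\mathscr T_0,\dots,\mathscr T_{2M}$ be successive refinements of a resolving mesh, with solutions $z_j$ and estimators $\eta_j$. Then*

$$\sum_{j=0}^{M-1}|||z_{j+1}-z_j|||^2\lesssim\frac{M}{\log(M+1)}\,\eta_0^2.$$

**Proof.** *Step 1.* Equip $V\times V$ with the Hilbert norm $\|(v,q)\|_X^2:=\|v\|_Y^2+\|q\|_P^2$. By (7.9), the points $x_k:=(y_k-y_0,p_k-p_0)$ satisfy $\|x_k\|_X\lesssim\eta_0$.

For $j<M$, let $\Delta_j\lesssim\eta_0$ be the distance between $V_j\times V_j$ and the convex hull of $x_{j+1},\dots,x_{2M}$. By separation there is $n_j\perp V_j\times V_j$ with $\|n_j\|_X\le1$ and $(n_j,x_k)_X\ge\Delta_j$ for $k>j$. For $k\le j$ we have $(n_j,x_k)_X=0$.

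Hilbert's inequality $|\sum_{j\ne k}a_jb_k/(k-j)|\le\pi\|a\|_{\ell^2}\|b\|_{\ell^2}$ (see [14]) extends to vector-valued sequences by expansion in an orthonormal basis. It gives

$$\log(M+1)\sum_{j<M}\Delta_j\le\sum_{j<M}\sum_{k\neq j}\frac{(n_j,x_k)_X}{k-j}\lesssim M\eta_0.$$

It therefore suffices to prove $|||z_{j+1}-z_j|||^2\lesssim\eta_0\Delta_j$.

*Step 2.* Let $(\bar y,\bar p,\bar u)$ be the convex combination of the $(y_k,p_k,u_k)$, $k>j$, whose coefficients realize $\Delta_j$. By (7.2),

$$\|\bar y-R_j\bar y\|_Y+\|\bar p-R_j\bar p\|_P\lesssim\Delta_j.\tag{7.14}$$

For $k>j$ and $v\in V_k$, the residuals on level $j$ satisfy

$$\langle r_{p,j},v\rangle=a(p_k-p_j,v)+(y_k-y_j,v),\qquad \langle r_{y,j},v\rangle=a(y_k-y_j,v)-(u_k-u_j,v)_{\Gamma_1}.$$

We test with $y_k-y_j$ and $p_k-p_j$, respectively, subtract, and use the inequality in (7.12). Since the residuals vanish on $V_j$, this gives

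$$\|y_k-y_j\|^2+\alpha\|u_k-u_j\|^2_{\Gamma_1}\le\langle r_{p,j},y_k\rangle-\langle r_{y,j},p_k\rangle.$$

The left-hand side is convex and the right-hand side is linear in $(y_k,p_k,u_k)$. With $w:=\bar u-u_j$, we conclude from (5.2), (7.6), (7.14), and $\eta_j\lesssim\eta_0$ that

$$\|\bar y-y_j\|^2+\alpha\|w\|_{\Gamma_1}^2\le\langle r_{p,j},\bar y-R_j\bar y\rangle-\langle r_{y,j},\bar p-R_j\bar p\rangle\lesssim\eta_0\Delta_j.\tag{7.15}$$

*Step 3.* For $i=j,j+1$, (3.1a) implies $R_i\bar y=R_iy(\bar u)$ and $R_i\bar p=R_iA^{-1}(y^d-\bar y)$. In particular $R_jSw=R_j\bar y-y_j$, so (7.3), (7.14), and (7.15) give $\|w\|_U^2\lesssim\eta_0\Delta_j$.

With $Q:=R_{j+1}-R_j$, the functions in Lemma 7.3 for the pair $\mathscr T_j,\mathscr T_{j+1}$ are

$$b=Q(\bar y-R_j\bar y)-QSw,\qquad q=Q(\bar p-R_j\bar p)+QA^{-1}(\bar y-y_j).$$

Thus $\|b\|_Y^2+\|q\|_P^2\lesssim\eta_0\Delta_j$, and (7.9) completes the proof. □

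The adaptive method uses Dörfler's bulk criterion [5] with a parameter $0<\Theta\le1$.

**Algorithm (weighted bulk criterion):**

*Step 1.* Set $\ell:=\alpha^{1/3}$, let $\mathscr T_0$ be the mesh of Lemma 7.2, and put $k:=0$.

*Step 2.* Solve (3.1) on $\mathscr T_k$ and compute the indicators (4.2). Stop if $\eta_k=0$.

*Step 3.* Select $\mathscr M_k\subset\mathscr T_k$ of minimal cardinality with $\eta_k(\mathscr M_k)^2\ge\Theta\eta_k^2$.

*Step 4.* Let $\mathscr T_{k+1}$ be the coarsest refinement in which the triangles of $\mathscr M_k$ are bisected. Increase $k$ and go to Step 2.

For any $\mathscr T_h\in\mathbb T$, resolving or not, and $t>0$, define

$$\mathcal E(\mathscr T_h):=\inf_{v_h,q_h\in V_h}\big(\|y-v_h\|_Y+\|p-q_h\|_P\big)+osc_h(u),$$

$$\mathcal N(t):=\min\{\#\mathscr T-\#\mathscr T_c\mid\mathscr T\in\mathbb T,\ \mathcal E(\mathscr T)\le t\}.$$

In the remaining statements about the algorithm, constants may also depend on $\Theta$ and on the rate $s$.

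**Theorem 7.1.** *Let $0<\alpha\le1$. For every $\Theta\in(0,1]$ there is $\zeta<1$ such that*

$$|||z-z_{n+k}|||+\big(J(u_{n+k})-J(u)\big)^{1/2}\lesssim\eta_{n+k}\lesssim\zeta^k\eta_n,\qquad n,k\ge0.\tag{7.16}$$

*Moreover, there are $\Theta_0,c_0>0$ such that for $\Theta\le\Theta_0$*

$$\#\mathscr T_k\lesssim\alpha^{-\beta/3}+\sum_{j<k}\mathcal N(c_0\eta_j).\tag{7.17}$$

*In particular, if $\mathcal N(t)\le(B/t)^{1/s}$ for some $B,s>0$ and all $t>0$, then the first mesh with $\eta_k\le\varepsilon$ satisfies*

$$\#\mathscr T_k\lesssim\alpha^{-\beta/3}+(B/\varepsilon)^{1/s}.$$

*All constants, including $\zeta$, $\Theta_0$, and $c_0$, are independent of $\alpha$, $K$, $f$, $y^d$, and $u^d$.*

**Proof.** The first inequality in (7.16) is Theorem 5.1 with (7.6). From (7.10), (7.13), the bulk criterion, and Young's inequality, we get

$$\eta_{j+1}^2\le\zeta_0\eta_j^2+C|||z_{j+1}-z_j|||^2$$

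with some $\zeta_0<1$. Summation, quasi-monotonicity, and Lemma 7.4 give

$$M\eta_{n+M}^2\lesssim\sum_{j=n+1}^{n+M}\eta_j^2\lesssim\Big(1+\frac M{\log(M+1)}\Big)\eta_n^2.$$

Hence $\eta_{n+M}\le\eta_n/2$ for a fixed $M$, and quasi-monotonicity yields (7.16).

For (7.17) we use the comparison argument of [3,23]. Let $\mathscr T_*$ be the overlay of $\mathscr T_j$ and a mesh realizing $\mathcal N(c_0\eta_j)$. The set $\mathscr R:=\mathscr T_j\setminus\mathscr T_*$ satisfies $\#\mathscr R\le\#\mathscr T_*-\#\mathscr T_j\le\mathcal N(c_0\eta_j)$. By Theorem 6.1 and (7.8),

$$\eta_*\le C\,\mathcal E(\mathscr T_*)\le Cc_0\eta_j\le\eta_j/2\tag{7.18}$$

for a suitable $c_0$. Using (7.10) on the unrefined triangles and then (7.9), we find

$$\eta_j^2\le\eta_j(\mathscr R)^2+2\eta_*^2+C|||z_*-z_j|||^2\le C_1\eta_j(\mathscr R)^2+\tfrac12\eta_j^2.$$

So $\mathscr R$ satisfies the bulk criterion if $\Theta\le\Theta_0:=1/(2C_1)$, and minimality gives $\#\mathscr M_j\le\mathcal N(c_0\eta_j)$. The closure estimate and Lemma 7.2 imply (7.17).

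Finally, (7.16) shows $\sum_{j<k}\eta_j^{-1/s}\lesssim\eta_{k-1}^{-1/s}\le\varepsilon^{-1/s}$ for the first $k$ with $\eta_k\le\varepsilon$, if $k\ge1$. □

For bounded $K$, the term $\alpha^{-\beta/3}$ can be replaced by one that does not depend on $\alpha$.

**Corollary 7.1.** *Let $0\le\alpha\le1$, $\sup_{v\in K}\|v-u^d\|_{\Gamma_1}\le D$, $0<\varepsilon\le D$, and $\Theta\le\Theta_0$. With a sufficiently small constant $c_1\in(0,1]$, run the algorithm for the cost $\hat\alpha:=\max(\alpha,(c_1\varepsilon/D)^2)$ until $\eta_k\le\varepsilon$. Then*

$$|||z-z_k|||^2+J(u_k)-J(u)\lesssim\varepsilon^2,\qquad \#\mathscr T_k\lesssim(D/\varepsilon)^{2\beta/3}+\sum_{j<k}\mathcal N(c_0\eta_j/2).$$

*Here $z$, $J$, and $\mathcal N$ belong to the original problem, and the weight is $\hat\alpha^{1/3}+d$. If $\mathcal N(t)\le(B/t)^{1/s}$ for all $t>0$, the sum is $\lesssim(B/\varepsilon)^{1/s}$.*

**Proof.** Only the case $\hat\alpha>\alpha$ needs an argument. We mark the modified problem by a hat. On $K$ we have $0\le\hat J-J\le(c_1\varepsilon)^2/2$. Therefore

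$$\|u-\hat u\|_U^2\le2\big(\hat J(u)-\hat J(\hat u)\big)\le(c_1\varepsilon)^2,$$

and (2.3), (2.5), (2.7) give $|||z-\hat z|||\lesssim c_1\varepsilon$. The error bound now follows from (7.16).

By (4.3), $\hat{\mathcal E}\le\mathcal E+Cc_1\varepsilon$ on resolving meshes. Choose $c_1$ with $Cc_1\le c_0/2$. Since $\eta_j>\varepsilon$ for $j<k$, the overlay with a mesh realizing $\mathcal N(c_0\eta_j/2)$ satisfies $\hat{\mathcal E}(\mathscr T_*)\le c_0\eta_j$. So (7.18) holds, and the rest of the proof of Theorem 7.1 is unchanged. □

Since $2\beta/3<1$, the first term is of lower order than the $\varepsilon^{-2}$ triangles that linear elements typically need in an energy norm.

## 8. SHARP RATES ON THE UNIT SQUARE

We now take the geometry of the examples in [16],

$$\Omega=(0,1)^2,\qquad \Gamma_1=(0,1)\times\{0\},$$

for which $d=x_2$ and $m=0$. We consider the constraints (2.2) and data with

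$$\|f\|\le1,\qquad \|u^d\|_{\Gamma_1}\le1,\qquad |y^d|\le1,\qquad |\psi^{(1)}|,|\psi^{(2)}|\le1.\tag{8.1}$$

All continuous and discrete states are then bounded in $H^1(\Omega)$.

For $w=\sum_nw_n\sin(n\pi x_1)$, separation of variables gives

$$Sw=\sum_{n\ge1}w_n\sin(n\pi x_1)\,\frac{\sinh(k_n(1-x_2))}{k_n\cosh k_n},\qquad k_n^2:=n^2\pi^2+c.\tag{8.2}$$

Hence $\|Sw\|^2$ is equivalent to $\sum n^{-3}w_n^2$. Further, $\|Sw\|_i^2\lesssim\sum n^{2i-3}w_n^2$ for $i=1,2$, and $\int_\Omega d^{\,i}|D^2Sw|^2\lesssim\sum n^{1-i}w_n^2$ for $i=1,4$. Interpolating between $H^1$ and $H^2$, we arrive at

$$\|Sw\|_{3/2}+\|d^{1/2}D^2Sw\|\lesssim\|w\|_{\Gamma_1},\qquad \|d^2D^2Sw\|\lesssim\|Sw\|.\tag{8.3}$$

**Remark 8.1.** If $\Gamma_1$ consists of $n$ edges, some $w\ne0$ in the span of the first $n$ sines is orthogonal to all traces of $V_h$. Then $R_hSw=0$, whereas $\|Sw\|^2\gtrsim n^{-3}\|w\|_{\Gamma_1}^2$. Thus the discrete and continuous Hessians can be uniformly equivalent, as in (7.3) with $\ell^3=\alpha$, only if $n\gtrsim\alpha^{-1/3}$. In this sense, the size of the initial mesh in Theorem 7.1 is minimal here.

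For $0<\tau\le e^{-2}$ put $\Lambda:=\log(1/\tau)$ and $\mathscr T^\tau:=\mathscr T\big(\tau(d+\tau^2)^{1/2}\big)$. This is a boundary concentrated mesh of the type used in [20]. By (7.7), $\#\mathscr T^\tau\lesssim\tau^{-2}\Lambda$. From $h_T^2\le\tau^2(\min_Td+Ch_T+\tau^2)$ we see that $h_T\lesssim\tau(d+\tau^2)^{1/2}$ holds pointwise on $\mathscr T^\tau$ and on its refinements.

**Lemma 8.1.** *Let $\tau^2\le\ell\le1$ and $\rho=\rho_\ell$. Let $q=A^{-1}(y^d-v)$ with $\|v\|_1\lesssim1$. On $\mathscr T^\tau$ and on each of its refinements,*

$$\|Sw-I_hSw\|_1\lesssim\tau\|w\|_{\Gamma_1},\qquad \|Sw-I_hSw\|_Y\lesssim\tau\ell^{-1/2}\|w\|_U,\tag{8.4}$$

$$\delta_h+\max_T h_T/\rho_T\lesssim\tau\ell^{-1/2},\qquad \|q-I_hq\|_P\lesssim\tau\Lambda^2.\tag{8.5}$$

**Proof.** Consider the local quantity $h_T^{-2}\|Sw-I_hSw\|_T^2+\|\nabla(Sw-I_hSw)\|_T^2$.

If $T$ touches $\overline\Gamma_1$, it is $\lesssim h_T|Sw|^2_{H^{3/2}(T)}$, and we have $h_T\lesssim\tau^2$ and $\rho\lesssim\ell$ on $T$. Otherwise $h_T\lesssim d$ on $T$, and hence $h_T^2\lesssim\tau^2d$. The quantity is then $\lesssim\tau^2\int_Td\,|D^2Sw|^2$. Summing, and using (8.3) and $\rho^2\lesssim(d^3+\ell^3)/\ell$, we obtain (8.4).

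The first part of (8.5) follows from $h_T\lesssim\tau\rho_T^{1/2}$ and $H^2$-regularity. In the same way,

$$\|q-I_hq\|_P\lesssim\tau\|\rho^{-1/2}D^2q\|.$$

Reflect $q$ evenly across $\Gamma_1$ and oddly across $\Gamma_2$ to obtain a periodic function. For $\nu\ge2$, the Calderón–Zygmund inequality and the embedding $\|\cdot\|_{L^\nu}\lesssim\nu^{1/2}\|\cdot\|_1$ give

$$\|D^2q\|_{L^\nu}\lesssim\nu\|y^d-v-cq\|_{L^\nu}\lesssim\nu^{3/2}.$$

With $\nu=2\Lambda$, Hölder's inequality yields

$$\|\rho^{-1/2}D^2q\|^2\le\|\rho^{-1}\|_{L^1}^{1-2/\nu}\,\ell^{-2/\nu}\,\|D^2q\|^2_{L^\nu}\lesssim\Lambda^4.\qquad\square$$

**Lemma 8.2.** *Let $\mathscr T_h$ be any shape-regular triangulation with $N$ triangles. Let $w=\sin(n\pi x_1)$ with $2\le n\le3N^{1/2}$. Then*

$$\inf_{v_h\in V_h}\|Sw-v_h\|_{L^1(\Omega)}\gtrsim(nN)^{-1}.$$

*For quasi-uniform meshes the bound improves to $N^{-1}$.*

**Proof.** Let $v:=Sw$. By (8.2), $|\partial_{11}v|^2+|\partial_{12}v|^2\gtrsim n^2$ in the strip $x_2\le1/n$.

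Let $\mathcal B$ be a disc in this strip, with centre $x$ and radius $R$, on which $v_h$ is affine. Let $\chi\ge0$ be a radial mollifier supported in $\mathcal B$, with $|D^2\chi|\lesssim R^{-4}$. The entries of $D^2v$ solve $\Delta\varphi=c\varphi$. Their circular means are therefore their values at $x$ times a modified Bessel factor that is at least one. Hence

$$n\lesssim|D^2v(x)|\le\Big|\int\chi\,D^2(v-v_h)\Big|\lesssim R^{-4}\|v-v_h\|_{L^1(\mathcal B)}.$$

Each triangle meeting $\{x_2<1/(2n)\}$ contains such a disc with $R\gtrsim\min(h_T,1/n)$. These triangles have total area at least $1/(2n)$. Summing over them gives

$$\|v-v_h\|_{L^1}\gtrsim n\sum_T\min(h_T,1/n)^4.$$

If one of them has $h_T\ge1/n$, the right-hand side is at least $n^{-3}\gtrsim(nN)^{-1}$. Otherwise, the Cauchy–Schwarz inequality gives $\sum h_T^4\ge1/(4n^2N)$. On quasi-uniform meshes, $h_T$ is comparable to $N^{-1/2}\lesssim1/n$, and the sum is $\gtrsim1/(nN)$. □

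**Theorem 8.1.** *Consider the unit square, the constraints (2.2), data satisfying (8.1), and $0\le\alpha\le1$. Put*

$$\Phi(N,\alpha):=\min\big(\alpha^{-1/3}N^{-2},\,N^{-3/2}\big).$$

*(i) For $\varepsilon\le1/2$, the method of Corollary 7.1 with $D=2$ stops with $\#\mathscr T_k\lesssim\varepsilon^{-2}\log^6(1/\varepsilon)$.*

*(ii) For all sufficiently large $N$ there is a mesh in $\mathbb T$ with at most $N$ triangles, independent of $\alpha$ and the data, with the following property. On this mesh and on its refinements, every solution of (3.1) satisfies*

$$\|y-y_h\|^2+\alpha\|u-u_h\|_{\Gamma_1}^2+J(u_h)-J(u)\lesssim\Phi(N,\alpha)\log^6N.$$

*(iii) Let $f=0$, $u^d=0$, and $\psi^{(2)}=-\psi^{(1)}=1$. Fix a shape-regular mesh with $N$ triangles. Fix also any rule, such as (3.1), that determines a control $u_h\in K$ from the moments $(y^d,v_h)$, $v_h\in V_h$. Then for some $y^d$ with $|y^d|\le1$,*

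$$J(u_h)-J(u)\gtrsim\Phi(N,\alpha).$$

*For quasi-uniform meshes, $\Phi(N,\alpha)$ can be replaced here by $\min(\alpha^{-1}N^{-2},N^{-1})$, with a constant depending on the quasi-uniformity.*

**Proof.** (i) We apply Theorem 7.1 to the problem with cost $\hat\alpha\gtrsim\varepsilon^2$, for which $\ell\gtrsim\varepsilon^{2/3}$. On $\mathscr T^\tau$ with $\tau^2\le\ell$, the oscillations of $f$, $y^d$, and the control are $O(\tau)$, $O(\tau\Lambda^{1/2})$, and $O(\tau)$. With Lemma 8.1 and $\|A^{-1}f\|_2\lesssim1$, we get $\mathcal E(\mathscr T^\tau)\lesssim\tau\Lambda^2$.

Taking for $\tau$ a small multiple of $\varepsilon/\log^2(1/\varepsilon)$ shows $\mathcal N(c_0\varepsilon)\lesssim\varepsilon^{-2}\log^5(1/\varepsilon)$. Moreover $\eta_0\lesssim\mathcal E(\mathscr T_0)\lesssim1$, so (7.16) bounds the number of steps by $C\log(1/\varepsilon)$. Now (7.17) gives the assertion.

(ii) Use $\mathscr T^\tau$ and the weight $\rho_\ell$ with $\ell:=\max(\alpha^{1/3},\tau)$. Since $\tau\ell^{-1/2}\le\tau^{1/2}$, (8.5) shows that the mesh is resolving for small $\tau$. Thus Lemma 7.1 applies.

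We estimate the three terms on the right of (5.4). With $q:=A^{-1}(y^d-y_h)$, Galerkin orthogonality, (7.2), and Lemma 8.1 give

$$\langle r_p,Sw\rangle=a(q-R_hq,\,Sw-I_hSw)\lesssim\tau^2\Lambda^2\ell^{-1/2}\|w\|_U.$$

By (7.1), (7.2), and Lemma 8.1, $\|e_h\|\le\delta_h\|e_h\|_Y\lesssim\tau^2\ell^{-1/2}$. Finally, $\mu_h^2\le4(\ell^3-\alpha)\le4\tau^4/\ell$ by the choice of $\ell$. Since $y-y_h=Sw+e_h$, it follows that

$$\|y-y_h\|^2+\|w\|_U^2+J(u_h)-J(u)\lesssim\tau^4\Lambda^4/\ell.$$

Choose $\tau^2=CN^{-1}\log N$ with $C$ so large that $\#\mathscr T^\tau\le N$. Then $\ell\ge\max(\alpha^{1/3},N^{-1/2})$, which proves (ii).

(iii) Let $n:=1+\lceil\min(\alpha^{-1/3},N^{1/2})\rceil$, $w:=\sin(n\pi x_1)$, and $\xi:=(nN)^{-1}$. Then $\alpha\lesssim n^{-3}$ and $n^3\xi\lesssim1$. By Lemma 8.2 and the Hahn–Banach theorem, there is $g$ with

$$|g|\le1,\qquad (g,v_h)=0\ \ (v_h\in V_h),\qquad (g,Sw)\gtrsim\xi.$$

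The targets $y^d=\pm g$ have the same moments and so produce the same $u_h$. For the sign with $(y^d,Su_h)\le0$ we have $J(u_h)\ge J(0)$. With that sign and $0\le t\le1$,

$$J(u_h)-J(u)\ge J(0)-J(\pm tw)\ge t\,(g,Sw)-Ct^2n^{-3}.$$

Taking for $t$ a small multiple of $n^3\xi$ gives $J(u_h)-J(u)\gtrsim n^3\xi^2=nN^{-2}\ge\Phi(N,\alpha)$.

For quasi-uniform meshes, the same argument applies with $n:=1+\lceil\min(\alpha^{-1/3},N^{1/3})\rceil$ and $\xi:=N^{-1}$. □

In particular, the state converges in $L^2(\Omega)$ at the rate $N^{-3/4}$, up to logarithms, uniformly for $\alpha\in[0,1]$ and whatever the structure of the optimal control. The target in (iii) depends on the mesh, so that statement does not exclude faster convergence on meshes adapted to an individual target.

## REFERENCES

1. S. Beuchler, C. Pechstein, and D. Wachsmuth, Boundary concentrated finite elements for optimal boundary control problems of elliptic PDEs. *Comput. Optim. Appl.* (2012) **51**, 883–908.
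2. P. Binev, W. Dahmen, and R. DeVore, Adaptive finite element methods with convergence rates. *Numer. Math.* (2004) **97**, 219–268.
3. J. M. Cascón, C. Kreuzer, R. H. Nochetto, and K. G. Siebert, Quasi-optimal convergence rate for an adaptive finite element method. *SIAM J. Numer. Anal.* (2008) **46**, 2524–2550.
4. K. Deckelnick and M. Hinze, A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.* (2012) **51**, 931–939.
5. W. Dörfler, A convergent adaptive algorithm for Poisson's equation. *SIAM J. Numer. Anal.* (1996) **33**, 1106–1124.
6. M. Feischl, Inf-sup stability implies quasi-orthogonality. *Math. Comp.* (2022) **91**, 2059–2094.
7. M. Feischl and D. Niederkofler, Quasi-orthogonality is a geometric property. *Preprint*, arXiv:2611.25919, 2026.
8. F. Fuica, A posteriori error estimates for a bang-bang optimal control problem. arXiv:2409.03064, 2024.
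9. T. Gantumur, Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. *Preprint*, arXiv:2609.16265, 2026.
10. F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner, Quasi-best approximation in optimization with PDE constraints. *Inverse Problems* (2020) **36**, 014004.
11. F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner, A posteriori error analysis for optimization with PDE constraints. arXiv:2503.13170, 2025.
12. W. Gong and N. Yan, Adaptive finite element method for elliptic optimal control problems: convergence and optimality. *Numer. Math.* (2017) **135**, 1121–1170.
13. P. Grisvard, *Singularities in Boundary Value Problems.* Masson, Paris, 1992.
14. G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, Cambridge, 1952.
15. M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.* (2005) **30**, 45–61.
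16. R. H. W. Hoppe, Y. Iliash, C. Iyyunni, and N. H. Sweilam, A posteriori error estimates for adaptive finite element discretizations of boundary control problems. *J. Numer. Math.* (2006) **14**, 57–82.
17. R. C. James, Some self-dual properties of normed linear spaces. *Ann. of Math. Studies* (1972) **69**, 159–175.
18. K. Kohls, A. Rösch, and K. G. Siebert, A posteriori error analysis of optimal control problems with control constraints. *SIAM J. Control Optim.* (2014) **52**, 1832–1861.
19. W. Liu and N. Yan, A posteriori error estimates for convex boundary control problems. *SIAM J. Numer. Anal.* (2001) **39**, 73–99.
20. J. Pfefferer and M. Winkler, Finite element error estimates for normal derivatives on boundary concentrated meshes. *SIAM J. Numer. Anal.* (2019) **57**, 2043–2073.
21. A. H. Schatz, An observation concerning Ritz–Galerkin methods with indefinite bilinear forms. *Math. Comp.* (1974) **28**, 959–962.
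22. J. Schöberl and W. Zulehner, Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems. *SIAM J. Matrix Anal. Appl.* (2007) **29**, 752–773.
23. R. Stevenson, Optimality of a standard adaptive finite element method. *Found. Comput. Math.* (2007) **7**, 245–269.
24. R. Verfürth, *A Posteriori Error Estimation Techniques for Finite Element Methods.* Oxford University Press, Oxford, 2013.
25. D. Wachsmuth, Robust error estimates for regularization and discretization of bang-bang control problems. *Comput. Optim. Appl.* (2015) **62**, 271–289.
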